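# Accurate Solutions from Noisy Data Require Bigger PINNs: A Sharp Law for Samples, Size and Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Physics-Informed Neural Network (PINN) needs many parameters to push its training loss below the variance of noisy labels. We ask whether it needs them to *solve the PDE*. We study the Hamilton–Jacobi–Bellman (HJB) equation in $n$ dimensions, given $N$ noisy samples of an initial condition of Hölder smoothness $s$. Let $S$ be the number of bits in the trainable state times the number of epochs, capped at $N$. Over all architectures, losses and optimisers that read the data in a fixed order, the least worst-case error of the solution at positive times is, up to logarithms,

$$N^{-1/2}+\min\Big\{(N\sqrt S)^{-\frac{2s}{2s+n}},\ (NS)^{-\frac{2s}{4s+n}}\Big\}.$$

In particular, when $n>4s$, coming within a constant factor of the best accuracy that the data allow requires $S\gtrsim N$. Both the noise and the nonlinearity are needed for this effect: with exact labels, or for the heat equation, polylogarithmic size gives error $N^{-1/2}$. The lower bound comes from a multi-pass memory bound for detecting a weak oscillation in noise, and it extends to all strongly convex Hamiltonians.

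## 1 Introduction

High-dimensional partial differential equations (PDEs) arise in control, finance and physics, and they are out of reach of grid-based solvers. Neural networks offer an alternative, with the HJB equation as a standard test (Han et al., 2018). A PINN (Raissi et al., 2019) is trained on a loss that combines the residual of the equation with the mismatch to the available data.

When those data are noisy, one must decide how the model should grow with the sample. Andre-Sloan, Mukherjee and Colbrook (2025) gave a necessary condition. If an HJB PINN with $d_N$ parameters has empirical risk of order $\eta$ below the noise variance on $N$ labels, then $d_N\log d_N\gtrsim N\eta^2$. They suggested that more noisy data therefore improve accuracy only when the model grows, and they asked about sufficiency.

Their bound concerns the training loss, and it comes from the data term alone. It does not rule out a small network that stays above the noise floor and solves the equation as well as any large one. Approximation theory cannot rule this out either, because the solution is analytic at positive times and so has a very short description.

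This paper proves a size requirement for accuracy itself, together with a matching upper bound. The solution depends on the energy of oscillations of the initial condition that are too fine to be learned. To tell those oscillations from noise, a learner must compare labels at nearby points, and so it must remember labels. The size is needed during training, although the final answer is small.

### 1.1 The Setup

Consider the problem

$$\partial_tu-\Delta u+|\nabla u|^2=0,\qquad u(\cdot,0)=g, \tag{1}$$

where $g$ is known only through labels $y_j=g(x_j)+z_j$ at random points. A PINN $u_w$ is usually trained on

$$\frac1{N_r}\sum_{i=1}^{N_r}\big(\partial_tu_w-\Delta u_w+|\nabla u_w|^2\big)^2(x_i',t_i')+\frac{\lambda_0}{N}\sum_{j=1}^N\big(u_w(x_j,0)-y_j\big)^2. \tag{2}$$

This is the setting of Theorem 4.4 of Andre-Sloan et al. (2025). Training sweeps through the labels $P$ times. Between one label and the next, it retains only the weights and the optimiser's buffers. These occupy $B$ bits, where $B$ is proportional to $d_N$ times the numerical precision.

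**Question:** *How accurately can (1) be solved from $N$ noisy labels with $B$ bits of trainable state and $P$ epochs, and how large must the model be to make full use of the labels?*

### 1.2 Informal Statement of the Main Result

Theorems 4.1 and 4.2 give the following answer.

*Up to logarithms, the best possible error depends on size and epochs only through $S=\min\{PB,N\}$, and it equals*

$$\Phi(N,S)=N^{-1/2}+\min\Big\{(N\sqrt S)^{-\frac{2s}{2s+n}},\ (NS)^{-\frac{2s}{4s+n}}\Big\}. \tag{3}$$

The first term in the minimum applies when $S\le N^{4s/n}$. Up to logarithms, there are three regimes.

| Dimension | Best error at any size | Value of $PB$ needed to reach it |
|---|---|---|
| $n\le 2s$ | $N^{-1/2}$ | $1$ |
| $2s<n\le4s$ | $N^{-1/2}$ | $N^{n/(2s)-1}$ |
| $n>4s$ | $N^{-4s/(4s+n)}$ | $N$ |

For Lipschitz initial data and a bounded number of epochs, a small model suffices in dimensions one and two. The size must be about $\sqrt N$ in dimension three, and about $N$ from dimension four on.

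More data do help a model of polylogarithmic size, but for $n>2s$ they help only at the rate $N^{-2s/(2s+n)}$. In high dimension, such a model needs nearly $N^2$ labels to match what a large model achieves with $N$.

**Method of Proof:** There are three steps.

- Lemma 4.6 shows that a fine oscillation of amplitude $\varepsilon$ in $g$ lowers the later solution by order $\varepsilon^2$ everywhere.
- Lemma 4.8 shows that a small model cannot detect such an oscillation. We redraw its signs on shorter and shorter stretches of the data until it looks like noise. Each halving is a two-party communication problem, and Lemma 4.7 bounds the evidence that one bit can carry in that problem.
- Lemma 4.9 constructs a training procedure that attains the bound. Each of its units watches a small neighbourhood and measures the local effect of the nonlinearity.

## 2 Related Works

Bubeck and Sellke (2021) showed that fitting below the noise floor with a small Lipschitz constant requires many parameters. Shmalo (2026) treats two-layer networks with unbounded weights. Mukherjee and Roy (2024) and Andre-Sloan et al. (2025) carried this type of argument to operator networks and PINNs. All these results assume that the model fits the noise. We assume only that its output is accurate.

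Doumèche et al. (2023) study overfitting and consistency of PINNs. Statistical rates for physics-informed estimation are given by Zhao and Lu (2026), Zhou et al. (2026) and Doumèche (2026). Minimax lower bounds of that kind apply equally to models of every size, so they cannot show that size is necessary.

Without a size constraint, our problem is one of estimating smooth integral functionals. The exponent $4s/(4s+n)$ and the threshold $n=4s$ are familiar there (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008), as is the random-sign construction that we use. Our contribution is the dependence on $S$. Our estimators borrow cubic corrections from that literature (Kerkyacharian and Picard, 1996), the Poisson product estimator (Beskos et al., 2006), and multilevel sampling (Giles, 2008).

Raz (2016) showed that limited memory can force a learner to use many more samples. The closest work to our lower bound is by Diakonikolas et al. (2019), who test uniformity on $K$ symbols at distance $\varepsilon$ in one pass, using the hard instance of Paninski (2008). They prove $NB\gtrsim K/\varepsilon^2$ in general, and the sharp bound $NB\gtrsim K\log K/\varepsilon^4$ in a restricted range of sparse samples and large memory. For one epoch, the latter would give our lower bound within that range. Our large-budget estimator also uses their idea of comparing stored samples with later ones.

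The full law (3) needs more. For $\varepsilon\le c/\log N$ and any number of passes, Lemma 4.8 gives, up to logarithms,

$$N\gtrsim\min\Big\{\frac{K}{\varepsilon^4PB},\ \frac{K}{\varepsilon^2\sqrt{PB}}\Big\}.$$

Two ideas in its proof come from earlier work. Dinur (2020) used dyadic hybrids and communication complexity to compare random permutations with random functions in a stream. The information identity and the tensorisation in Lemma 4.7 follow Hadar et al. (2019) and Liu et al. (2017). We add an estimate that gains a factor equal to the density of a sparse source.

## 3 Mathematical Setup of HJB PINN Training

We pose (1) on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, so that $g$ determines the solution without lateral boundary data. Let $G_t$ be the periodic heat kernel. The Cole–Hopf formula gives

$$u_g(\cdot,t)=-\log\big(G_t*e^{-g}\big). \tag{4}$$

Fix $s>0$ and $0<t_0<T$, and put $r=\lceil s\rceil$. The space $C^s$ consists of the functions whose derivatives of order $r-1$ are Hölder continuous with exponent $s-r+1$. Constants $c,C>0$ may depend on $n,s,t_0,T$. Logarithms and information quantities use base $e$ unless indicated.

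**Definition 3.1 (Data).** A law of $(x,y)$ is *admissible* if $x$ is uniform on $\mathbb T^n$, $|y|\le1$, and $g(x)=\mathbb E[y\mid x]$ satisfies $\|g\|_{C^s}\le1$. The data are $N$ independent draws from such a law. Its noise floor is $\sigma^2=\mathbb E(y-g(x))^2$.

**Definition 3.2 (Trainer).** A *trainer with $B$ bits and $P$ epochs* has a random seed $\omega$, independent of the data, and a state in $\{0,1\}^B$. It reads the samples in the order $1,\dots,N$, and it does so $P$ times. On reading $(x_j,y_j)$ in epoch $i$, it replaces its state $w$ by $F_{i,j}(w,x_j,y_j,\omega)$. Its output $\hat u$ is determined by the final state and $\omega$. All these maps may be arbitrary measurable maps.

The seed is not counted in $B$. It may hold the initialisation, frozen layers and any number of collocation points. Computation within an update is also free.

For example, Adam applied to (2), with $d_N$ parameters of $b$ bits each, is a trainer with $B=O(bd_N)$. Its state consists of the weights, two moment vectors and a running gradient sum. The definition covers every architecture and activation, with single-pass, cyclic mini-batch or full-batch training. One full-batch gradient evaluation counts as one epoch.

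**Definition 3.3 (Error).** The *error* of a trainer is

$$\sup_{\text{admissible laws}}\ \mathbb E\,\|\hat u-u_g\|_{L^\infty(\mathbb T^n\times[t_0,T])},$$

where the norm is the pointwise supremum. We write $\mathcal E(N,B,P)$ for the infimum of the error over trainers with $B$ bits and $P$ epochs.

## 4 Main Results

**Theorem 4.1.** *For all sufficiently large $N$, all $P\ge1$ and all $B\ge(\log N)^{n+2}$, with $S=\min\{PB,N\}$,*

$$\frac{c\,\Phi(N,S)}{\log^3N}\ \le\ \mathcal E(N,B,P)\ \le\ C\,\Phi(N,S)\log^2N .$$

*The lower bound already holds for the error at any single prescribed point $(x,T)$.*

In high dimension, the linear size requirement holds with no logarithmic loss.

**Theorem 4.2.** *Let $n>4s$. The least error without a size constraint has order $N^{-4s/(4s+n)}$, and it is attained in one epoch with $O(N\log N)$ bits. Conversely, for every $A>0$ there is $\eta>0$ such that, for all large $N$, every trainer with $B\ge\log_2(N+1)$ and error at most $AN^{-4s/(4s+n)}$ satisfies*

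$$PB\ge\eta N .$$

**Remark 4.3 (Parameter counts).** Suppose that the number of epochs is bounded and that each parameter takes $O(\log d_N)$ bits. Theorem 4.2 then says that optimal accuracy requires $d_N\log d_N\gtrsim N$. This is the scaling that Andre-Sloan et al. (2025) found for crossing the noise floor.

The next theorem locates the cause of the requirement.

**Theorem 4.4.** *One epoch and $O(\log^{n+2}N)$ bits suffice for the following errors.*

1. *Error $CN^{-1/2}$, if the labels are exact.*
2. *Error $CN^{-1/2}$, if the labels are noisy and (1) is replaced by the heat equation.*
3. *Error $N^{-1/2}\log^CN$, if the labels are instead bounded noisy values of $u_g$ at uniform points of $\mathbb T^n\times[0,T]$.*

Thus noisy initial data and noisy interior supervision behave differently, although they obey the same training-loss bound. The lower bounds also hold more generally.

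**Theorem 4.5.** *The lower bound of Theorem 4.1 and the converse in Theorem 4.2 remain valid, with different constants, in each of the following settings.*

1. *We have $s\ge1$, and $|\nabla u|^2$ is replaced by $H(\nabla u)$, where $H$ is smooth and $\nabla^2H(0)$ is positive definite.*
2. *The noise floor has a fixed value $\sigma^2\in(0,1)$, which is known to the trainer.*

Theorems 4.4 and 4.5 are proved in Appendix C.

### 4.1 Proof of the Main Result

We use four lemmas, proved in Appendices A and B.

Fix a nonzero $\psi\in C_c^\infty((0,1)^n)$ with $|\psi|\le1$ whose moments of order at most $r$ vanish. Divide $\mathbb T^n$ into $K=h^{-n}$ cells of side $h$, where $1/h$ is a multiple of four. Let $\psi_i$ be the copy of $\psi$ dilated to cell $i$. For $\theta\in\{\pm1\}^K$, set

$$g_\theta=\varepsilon\sum_{i=1}^K\theta_i\psi_i .$$

In the lower bounds, labels take the values $\pm1$, with $\mathbb P(y\mid x)=(1+yg(x))/2$.

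**Lemma 4.6 (Oscillations shift the solution).** *Let $\varepsilon=c_0h^s$ for a sufficiently small constant $c_0$. For all small $h$ and all $\theta$, we have $\|g_\theta\|_{C^s}\le1$ and $u_{g_\theta}(\cdot,T)\le-c\varepsilon^2$ everywhere.*

Call a channel from $(X,Y)$ to a finite-valued variable $W$ *rectangular* if

$$\mathbb P(W=w\mid X=x,Y=y)=f_w(x)f'_w(y)$$

for some nonnegative functions $f_w,f'_w$. Suppose that one party holds $X$, another holds $Y$, and each has private randomness. Then the transcript of any conversation between them is rectangular, since its probability is a product of one factor per message.

**Lemma 4.7 (Sparse correlations).** *Let $0<p<1$, and let $\pi(0)=1-p$ and $\pi(\pm1)=p/2$. Under $\mathbb P_\rho$, let $(X_i,Y_i)$ be finitely many independent pairs with law $\pi(x)\pi(y)(1+\rho xy)$, where $0\le\rho\le1/16$. If $W$ is the output of a rectangular channel from $(X,Y)$ and takes at most $2^\ell$ values, then*

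$$D\big(\mathbb P_\rho^W\,\big\|\,\mathbb P_0^W\big)\le512\,p\rho^2\ell .$$

**Lemma 4.8 (Small models miss the oscillation).** *Let $K\le N^2$, $\lambda=N/K$ and $\kappa=\log N$, and suppose that $\kappa^2\varepsilon^2(1+\lambda)\le c$. Take a trainer with $B\ge\log_2(N+1)$, and a number $S$ with $\min\{PB,N\}\le S\le N$. Compare the law of its seed and final state under $g=0$ with their law under $g=g_\theta$, where $\theta$ is uniform. The total variation distance is at most*

$$C\kappa^2\varepsilon^2\sqrt{S(\lambda+\lambda^2)}\,\log(2N/S)+C/N. \tag{5}$$

*If $K\ge N^{1+\gamma}$ for a fixed $\gamma>0$, the statement holds with $\kappa=1$ and with constants depending on $\gamma$.*

**Lemma 4.9 (A matching trainer).** *For integers $1\le M\le N/2$ and $P\ge1$, there is a trainer with $P$ epochs such that*

$$B\le C\big(\lceil M/P\rceil\log^2N+\log^{n+1}N\big),\qquad \text{error}\le C\,\Phi(N,M)\log N .$$

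*If $M>N^{4s/n}$, then $\log^2N$ can be replaced by $\log N$ in the first bound, and the factor $\log N$ can be dropped from the second.*

**Proof of Theorem 4.1.** Put

$$h_1=(N\sqrt S)^{-1/(2s+n)},\qquad h_2=(NS)^{-1/(4s+n)},\qquad h_*=\min\{h_1,h_2\},$$

so that $\Phi(N,S)=N^{-1/2}+h_*^{2s}$. For $h\le h_*$ and $\lambda=Nh^n$,

$$h^{2s}\sqrt S\,(\lambda+\sqrt\lambda)=(h/h_1)^{2s+n}+(h/h_2)^{2s+n/2}\le2(h/h_*)^{2s}. \tag{6}$$

For a small constant $c_1$, choose the largest allowed cell size $h$ with

$$h^{2s}\le\frac{c_1h_*^{2s}}{\kappa^2\log(2N/S)},$$

and let $\varepsilon=c_0h^s$. Since $h_*^{-n}\le N^{2-c}$, we have $K\le N^2$ for large $N$. By (6), the smallness hypothesis of Lemma 4.8 holds and (5) is at most $1/4$.

The solution is zero when $g=0$. By Lemma 4.6, it is at most $-c\varepsilon^2$ at $(x,T)$ for every $g_\theta$. The probabilities of the event $\{\hat u(x,T)\le-c\varepsilon^2/2\}$ under the two hypotheses differ by at most $1/4$. Under one of them, therefore, the output is wrong by at least $c\varepsilon^2/2$ with probability at least $3/8$. Hence

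$$\text{error}\ \ge\ \frac{c\,h_*^{2s}}{\kappa^2\log(2N/S)}. \tag{7}$$

Next take the constants $g=\pm cN^{-1/2}$, for which $u_g=g$. For small $c$, Pinsker's inequality puts the two laws of the whole data set within total variation distance $1/4$. So the error is also at least $cN^{-1/2}$. Together with (7) for $\kappa=\log N$, this proves the lower bound.

For the upper bound, apply Lemma 4.9 with

$$M=\min\big\{P\lfloor cB/\log^2N\rfloor,\ \lfloor N/2\rfloor\big\}.$$

This trainer fits in $B$ bits, and $M\ge cS/\log^2N$. Both exponents of $S$ in (3) have absolute value less than $1/2$, so $\Phi(N,M)\le C\Phi(N,S)\log N$. ∎

**Proof of Theorem 4.2.** Lemma 4.9 with $M=\lfloor N/2\rfloor$ and $P=1$ gives the upper bound.

Fix $\eta\in(0,1]$, suppose that $\min\{PB,N\}\le\eta N$, and take $S=\eta N$ in the preceding proof. For large $N$ we have $h_*=(\eta N^2)^{-1/(4s+n)}$. Since $n>4s$, it follows that $K\ge N^{1+\gamma}$ for some $\gamma=\gamma(n,s)>0$. So (7) holds with $\kappa=1$:

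$$\text{error}\ \ge\ \frac{c\,\eta^{-2s/(4s+n)}}{\log(2/\eta)}\,N^{-4s/(4s+n)} ,$$

where $c$ does not depend on $\eta$. The case $\eta=1$ is the lower bound without a size constraint. As $\eta\to0$, the prefactor exceeds any given $A$. ∎

## 5 Conclusion

We have determined, up to logarithms, how the accuracy of an HJB solver trained on noisy initial data depends on samples, size and epochs. In high dimension, size times epochs must grow linearly with the sample if the data are to be fully used. No choice of architecture or loss avoids this. The requirement disappears when either the noise or the nonlinearity is removed.

Three questions remain. Our optimal trainer is purpose-built, and we do not claim that gradient descent on (2) attains the law. Our lower bound assumes the same data order in every epoch, so reshuffled training needs a further argument. Finally, for general Hamiltonians we have proved only the lower bound.

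## Appendix A. Proofs of Intermediate Lemmas

**Proof of Lemma 4.6.** The bumps have disjoint supports, so $\|g_\theta\|_{C^s}\le C\varepsilon h^{-s}\le1$.

Expand $G_T$ to order $r$ on each cell. The vanishing moments of $\psi$ give $\|G_T*g_\theta\|_\infty\le C\varepsilon h^{r+1}=o(\varepsilon^2)$. Since $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$,

$$G_T*e^{-g_\theta}\ge1-o(\varepsilon^2)+\tfrac13(\min G_T)\,\varepsilon^2\|\psi\|_2^2\ge1+c\varepsilon^2 .$$

Now apply (4). ∎

**Proof of Lemma 4.7.** Information quantities refer to $\mathbb P_\rho$ unless marked otherwise. For a collection $V$ of variables, write $D_V=D(\mathbb P_\rho^V\|\mathbb P_0^V)$.

*Step 1: an identity.* Because the channel is rectangular, $X$ and $Y$ are conditionally independent given $W$ under $\mathbb P_0$. That is,

$$\mathbb P_0(x,y,w)=\frac{\mathbb P_0(x,w)\,\mathbb P_0(y,w)}{\mathbb P_0(w)} .$$

Substituting this into $I(X;Y)=D_{XYW}$ gives

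$$\Gamma:=I(X;Y)-I(X;Y\mid W)=D_{XW}+D_{YW}-D_W. \tag{8}$$

By data processing, $D_W\le\Gamma$.

*Step 2: one pair.* Suppose that there is a single pair $(X,Y)$. We show that every rectangular channel satisfies

$$\Gamma\le256\,p\rho^2\,\big[I(W;X\mid Y)+I(W;Y\mid X)\big]. \tag{9}$$

Under $\mathbb P_0$, the conditional law of $(X,Y)$ given $W$ is a product $\alpha\otimes\beta$. Define the following functions of $W$:

$$a=\alpha(X\ne0),\qquad b=\beta(Y\ne0),\qquad v=\sum_y y\beta(y),$$

$$U_X=\sum_x\frac{(\alpha(x)-\pi(x))^2}{\alpha(x)+\pi(x)},\qquad U_Y=\sum_y\frac{(\beta(y)-\pi(y))^2}{\beta(y)+\pi(y)},\qquad U=U_X+U_Y .$$

The likelihood ratio of $(X,W)$ is $1+\rho Xv$. Bounding relative entropy by the $\chi^2$ divergence, we get

$$D_{XW}\le\rho^2\,\mathbb E_0[av^2]. \tag{10}$$

The Cauchy–Schwarz inequality gives

$$v^2\le(b+p)U_Y,\qquad(b-p)^2\le(b+p)U_Y,\qquad(a-p)^2\le(a+p)U_X. \tag{11}$$

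Put $Z=(a-p)(b-p)$. If $a\le2p$ or $b\le2p$, then $av^2\le4pU$ by (11). Otherwise $av^2\le ab\le4Z$. So in all cases

$$av^2\le4pU+4Z_+ .$$

By conditional independence, $\mathbb E_0Z=\mathbb E_0[(X^2-p)(Y^2-p)]=0$. Hence $\mathbb E_0Z_+=\mathbb E_0Z_-$, and it is enough to bound the negative part. Suppose that $a>p>b$; the other case is symmetric.

- If $a\le2p$, then (11) gives $Z_-\le p\sqrt{6U_XU_Y}\le3pU$.
- If $a>2p$, then $a+p\le3(a-p)$. So (11) gives $a-p\le3U_X$, and again $Z_-\le3pU$.

Therefore

$$\mathbb E_0[av^2]\le16p\,\mathbb E_0U. \tag{12}$$

Next, $U_X\le2\sum_x(\sqrt{\alpha(x)}-\sqrt{\pi(x)})^2\le2D(\alpha\|\pi)$, and likewise for $U_Y$. Thus $\mathbb E_0U\le2I_0(W;X,Y)$, where $I_0$ is mutual information under $\mathbb P_0$. Since $\mathbb P_0\le2\mathbb P_\rho$,

$$I_0(W;X,Y)\le\mathbb E_0\,D\big(\mathbb P^{W\mid X,Y}\,\big\|\,\mathbb P_\rho^W\big)\le2I(W;X,Y).$$

Combining this with (8), (10), (12) and the symmetric bound for $D_{YW}$ yields

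$$\Gamma\le128\,p\rho^2\,I(W;X,Y).$$

The chain rule gives $I(W;X,Y)=I(W;X\mid Y)+I(W;Y\mid X)+\Gamma$. Since $128p\rho^2\le1/2$, we obtain (9).

*Step 3: many pairs.* Let $W_i=(W,X_{<i},Y_{>i})$. The pair $(X_{<i},Y_{>i})$ is independent of $(X_i,Y_i)$. Given both, $X_{>i}$ and $Y_{<i}$ are independent, with laws that do not involve $(X_i,Y_i)$. Averaging $f_w$ over $X_{>i}$ and $f'_w$ over $Y_{<i}$ shows that the channel from $(X_i,Y_i)$ to $W_i$ is rectangular.

By the chain rule,

$$I(X;Y\mid W)=\sum_iI(X_i;Y\mid W,X_{<i})\ge\sum_iI(X_i;Y_i\mid W_i).$$

Also $I(X;Y)=\sum_iI(X_i;Y_i)$. Applying (9) for each $i$, we get

$$\Gamma\le256\,p\rho^2\sum_i\big[I(W_i;X_i\mid Y_i)+I(W_i;Y_i\mid X_i)\big].$$

The variables $X_i$ and $Y_{<i}$ are independent given $(X_{<i},Y_{\ge i})$. Hence

$$I(W_i;X_i\mid Y_i)=I(W;X_i\mid X_{<i},Y_{\ge i})\le I(W;X_i\mid X_{<i},Y).$$

The right-hand sides sum to $I(W;X\mid Y)\le\ell$. The same argument in reverse order bounds the remaining sum by $\ell$. Since $D_W\le\Gamma$, the lemma follows. ∎

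**Proof of Lemma 4.8.** We fix the seed, and average over it at the end. The only property of $\psi$ used here is $|\psi|\le1$.

*Step 1: hybrids.* Let samples arrive at the times of a Poisson process of rate $2N$ on $[0,1]$. Give the trainer the first $N$ of them, padded with a fixed dummy sample if there are too few. Padding has probability at most $e^{-cN}$.

Define the law $\mathbb H_j$ by cutting $[0,1]$ into $2^j$ equal intervals and using an independent uniform $\theta$ on each. Thus $\mathbb H_0$ is the alternative in the lemma. Let $J$ be the least nonnegative integer with $2^J\ge N/S$, so that $J\le\log_2(2N/S)$.

A *record* at level $j$ is the list of samples, with arrival times, in one cell during one interval. Its size is Poisson with mean $\mu_j=2^{1-j}\lambda$. We identify different cells and intervals by translation. Let $Q_\pm$ be the law of a record when its cell has sign $\pm$. Its likelihood ratio against $g=0$ is

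$$L_\pm=\prod\big(1\pm\varepsilon\psi_i(x)y\big),$$

where the product runs over the record. Under $\mathbb H_j$, the level-$j$ records are independent with law $Q=(Q_++Q_-)/2$.

*Step 2: the last hybrid is close to pure noise.* For signs $e,e'$, the expectation of $L_eL_{e'}$ under $g=0$ is $\exp(ee'\mu_J\varepsilon^2\|\psi\|_2^2)$. So the relative entropy of one level-$J$ record against $g=0$ is at most

$$\log\cosh(\mu_J\varepsilon^2)\le\tfrac12\mu_J^2\varepsilon^4 .$$

There are $K2^J$ records, so the total is at most $2\lambda S\varepsilon^4$. By Pinsker's inequality, $\mathbb H_J$ is within total variation distance $\varepsilon^2\sqrt{\lambda S}$ of the law for $g=0$.

*Step 3: consecutive hybrids form a sparse source.* If $J=0$, we are done. Otherwise $PB\le S<N$. Fix $1\le j\le J$ and write $\mu=\mu_j\le\lambda$. We have $Q_\pm=(1\pm\tau)Q$, where

$$\tau=\tanh\sum y\,\operatorname{artanh}\big(\varepsilon\psi_i(x)\big).$$

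The variable $\tau$ vanishes on the empty record. It is symmetric under $Q$, as one sees by flipping all labels.

Pair the two level-$j$ records that share a cell and a parent interval. Distinct pairs are independent under both $\mathbb H_{j-1}$ and $\mathbb H_j$. One pair has law

$$(1+\tau\otimes\tau)\,Q\otimes Q\ \text{ under }\mathbb H_{j-1},\qquad Q\otimes Q\ \text{ under }\mathbb H_j. \tag{13}$$

Set $\delta=C_0\kappa\varepsilon\sqrt{1+\mu}$. For a large constant $C_0$, we claim that $Q(|\tau|>\delta)\le N^{-5}$.

- Suppose that $\kappa=\log N$. Under $Q_\pm$, the sum defining $\tau$ is compound Poisson. Its jumps are at most $2\varepsilon$ in size, its variance is at most $4\mu\varepsilon^2$, and its mean is at most $2\mu\varepsilon^2\le\varepsilon\sqrt\mu$ in size. Bernstein's inequality gives the claim.
- Suppose that $K\ge N^{1+\gamma}$ and $\kappa=1$. A record has at least $m$ samples with probability at most $\mu^m\le N^{-\gamma m}$. Take $m=\lceil5/\gamma\rceil$ and $C_0=2m$.

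Let $\tilde\tau=\tau\mathbf 1_{\{|\tau|\le\delta\}}$. There are at most $N^3$ pairs. So replacing $\tau$ by $\tilde\tau$ in (13) changes $\mathbb H_{j-1}$ by at most $N^{-2}$ in total variation.

Now take the source of Lemma 4.7 with $p=1-e^{-\mu}$, with one coordinate for each pair of records. Turn a symbol $0$ into the empty record. Turn a symbol $\pm1$ into a record drawn from

$$(1\pm\tilde\tau/\delta)\,Q(\,\cdot\mid\text{nonempty}).$$

This is a probability law, because $\tilde\tau$ is symmetric and $|\tilde\tau|\le\delta$. When $\rho=0$, the resulting pair has law $Q\otimes Q$. When $\rho=\delta^2$, it has law $(1+\tilde\tau\otimes\tilde\tau)Q\otimes Q$. The hypothesis of the lemma ensures that $\delta^2\le1/16$.

*Step 4: training is a conversation.* One party generates the records of the odd intervals from $X$, and the other generates those of the even intervals from $Y$. They keep these records for all epochs and run the trainer in turn. At the end of each interval, the current party sends the state and the number of samples read in that epoch. The owner of the last interval applies any padding before sending.

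The transcript contains the final state and has at most $2B\cdot P2^j\le2S2^j$ bits. By Lemma 4.7, the relative entropy between its two laws is at most

$$C\min\{\mu,1\}\,\kappa^4\varepsilon^4(1+\mu)^2\,S2^j\le C\kappa^4\varepsilon^4S\lambda(1+\lambda).$$

Apply Pinsker's inequality, sum over $j=1,\dots,J$, and add the errors from Steps 1 to 3. This gives (5). ∎

## Appendix B. A Trainer That Attains the Bound

This appendix proves Lemma 4.9. By (4), it is enough to estimate

$$I(\phi)=\int_{\mathbb T^n}\phi\,e^{-g}$$

for Fourier modes $\phi$. Our estimators are linear in $\phi$, so until Section B.5 we take $\phi$ real with $\|\phi\|_{C^{2r}}\le1$.

### B.1 Kernels

Fix a smooth radial function $k$, supported in the unit ball, with integral one and with vanishing moments of orders $1$ to $4r$. For $0<h\le1/4$, write $k_h=h^{-n}k(\cdot/h)$ and $g_h=k_h*g$.

The radial function $-\operatorname{div}(xk)$ has vanishing moments of orders $0$ to $4r$. A smooth radial function with zero integral and support in the unit ball is the Laplacian of a smooth radial function supported in that ball. Passing to the latter loses two orders of vanishing moments. After $r$ such steps we obtain a kernel $a$, with vanishing moments of orders $0$ to $2r$, such that

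$$h\,\partial_hk_h=(h^2\Delta)^ra_h. \tag{14}$$

We will use the bounds

$$\|g-g_h\|_\infty+\|a_h*g\|_\infty+\big\|(h^2\Delta)^r(\phi e^{-g_h})\big\|_\infty\le Ch^s, \tag{15}$$

$$\Big|\int f\,(g-g_h)\Big|\le C\|f\|_{C^s}h^{2s}. \tag{16}$$

Taylor's theorem bounds the first two terms in (15). It also gives $h^{|\beta|}\|\partial^\beta g_h\|_\infty\le Ch^{\min\{|\beta|,s\}}$ for $|\beta|\ge1$. The third term is then bounded by the product rule, since the orders of the derivatives in each product add up to $2r\ge s$.

For (16), Jackson's theorem gives $\sum_{|m|\ge R}|\hat f(m)|^2\le C\|f\|_{C^s}^2R^{-2s}$, and likewise for $g$. Also $|1-\hat k(hm)|\le C\min\{1,|hm|^{4r}\}$. Apply Parseval's identity, and then Cauchy–Schwarz on each dyadic shell. This gives (16), because

$$\sum_{R\text{ dyadic}}\min\{1,(hR)^{4r}\}\,R^{-2s}\le Ch^{2s}.$$

### B.2 Local statistics

A *batch of mean $\nu$* is a run of consecutive samples whose length is Poisson with mean $\nu$, drawn from the seed. For the analysis we extend the data to an infinite independent sequence. Successive batches are then independent Poisson processes. For a batch and a kernel $q$, define

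$$\mathsf L[q](\xi)=\frac1\nu\sum q(\xi-x)\,y,\qquad \mathsf E_h(\xi)=\prod\Big(1-\frac1\nu k_h(\xi-x)\,y\Big).$$

The sum $\mathsf L[q]$ has mean $q*g$ and variance at most $\|q\|_2^2/\nu$. The identity $\mathbb E\prod(1+f)=\exp(\nu\,\mathbb Ef)$ shows that $\mathsf E_h$ has mean $e^{-g_h}$ and covariance

$$e^{-g_h(\xi)-g_h(\xi')}\Big[\exp\Big(\frac1\nu\int k_h(\xi-x)k_h(\xi'-x)\,\mathbb E[y^2\mid x]\,dx\Big)-1\Big].$$

We may differentiate these formulas in $\xi$ and $\xi'$, because each derivative of the product grows at most exponentially in the batch length. If $\nu h^n\ge c$, we obtain

$$\operatorname{Var}\big(h^{|\beta|}\partial^\beta\mathsf E_h(\xi)\big)\le\frac C{\nu h^n},\qquad|\beta|\le2r. \tag{17}$$

We evaluate these statistics at random *anchors*. Take $M$ independent, identically distributed anchors with uniform locations, independent of the batches. Suppose that $Z_i$ is a fixed function of anchor $i$ and of the batch samples within distance $b$ of it, and that $\mathbb E[Z_i^2\mid\text{anchor }i]\le V$. Then

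$$\operatorname{Var}\Big(\frac1M\sum_{i=1}^MZ_i\Big)\le CV\Big(\frac1M+b^n\Big). \tag{18}$$

To see this, note that the conditional means of $Z_1$ and $Z_2$ given the anchors are independent. Their conditional covariance is at most $V$ in size. It vanishes unless the two anchors are within distance $2b$, which has probability at most $Cb^n$.

### B.3 Small budgets: $M\le N^{4s/n}$

Put $h_*=(N\sqrt M)^{-1/(2s+n)}$, so that $Nh_*^n\ge1$. Differentiate $\int\phi e^{-g_h}$ in $h$, use (14), and integrate by parts. This gives

$$I(\phi)=\int\phi e^{-g_{1/4}}+\int_0^{1/4}\frac{dh}h\int(h^2\Delta)^r(\phi e^{-g_h})\,(a_h*g). \tag{19}$$

To estimate the first term, use $\lfloor N/2\rfloor$ batches of mean one, each with its own uniform anchor $\xi$, and average $\phi(\xi)\mathsf E_{1/4}(\xi)$. This is unbiased and has variance at most $C/N$.

Split the second term into levels $h\in[b/2,b]$, where $b=2^{-2},2^{-3},\dots$. By (15), the levels with $b<h_*$ contribute at most $Ch_*^{2s}$ in total, and we discard them.

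For each remaining level, cut the data, starting from the beginning, into $R=\lceil Nb^{n+2s}\rceil$ rounds. Each round consists of two batches of mean $\nu=N/(4R)$. With $\Lambda=\nu b^n$, we have

$$4b^{2s}\le\frac1\Lambda\le4b^{2s}+\frac4{Nb^n}\le8 .$$

In each round draw $M$ fresh anchors $(\xi,h)$, where $\xi$ is uniform and $h$ has density $1/(h\log2)$ on $[b/2,b]$. For each anchor compute

$$Z=(\log2)\;(h^2\Delta)^r(\phi\,\mathsf E_h)(\xi)\;\cdot\;\mathsf L[a_h](\xi),$$

using the first batch for $\mathsf E_h$ and the second for $\mathsf L$. The mean of $Z$ is exactly the contribution of this level to (19).

By (15) and Section B.2, each of the two factors has conditional second moment at most $C/\Lambda$. They are conditionally independent. By (18), the average over anchors and rounds has variance at most

$$\frac C{R\Lambda^2}\Big(\frac1M+b^n\Big)\le C\Big(\frac1N+\frac1{M(Nb^n)^2}+\frac{b^{2s-n}}{MN}\Big).$$

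Since $b\ge h_*$, the middle term is at most $h_*^{4s}$. The last term is at most $1/N$ if $2s\ge n$, and at most $h_*^{4s}$ otherwise.

There are $O(\log N)$ levels. They share the data, so we add their errors by the triangle inequality in $L^2$. The root mean square error is at most

$$C\big(N^{-1/2}+h_*^{2s}\big)\log N=C\,\Phi(N,M)\log N .$$

### B.4 Large budgets: $M>N^{4s/n}$

Use the three bandwidths

$$b=N^{-1/n},\qquad h=(NM)^{-1/(4s+n)},\qquad h'=\sqrt{bh}.$$

They satisfy $b^2\le h\le h'\le b$. With $\lambda=Nh^n\le1$, we have $Nh'^n=\sqrt\lambda$.

The anchors are now the first $M$ samples $(x,y)$ themselves. After them, take five batches of mean $N/20$. At each anchor location compute the following statistics, one from each batch:

$$E=\mathsf E_b,\qquad A=\mathsf L[k_b],\qquad D_1=\mathsf L[k_h-k_b],\qquad D_2,\,D_3=\mathsf L[k_{h'}-k_b].$$

The estimator is the average over the anchors of

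$$Z=\phi(x)\,E\,\Big[1-(y-A)\Big(1-\tfrac12D_1+\tfrac16D_2D_3\Big)\Big].$$

*Variance.* Given the anchor, the five statistics are independent. The second moments of $E$ and $A$ are bounded, and those of $D_1$ and $D_2D_3$ are at most $C/\lambda$. By (18), the variance of the estimator is at most $C/(M\lambda)=Ch^{4s}$.

*Bias.* Put $d=g-g_b$, $e_1=g-g_h$, $e_2=g-g_{h'}$ and $f=\phi e^{-g_b}$. Then $I(\phi)=\int fe^{-d}$, whereas

$$\mathbb EZ=\int f\,\Big[1-d+\tfrac12d(d-e_1)-\tfrac16d(d-e_2)^2\Big].$$

Expanding $e^{-d}$ to third order and using $\|d\|_\infty\le Cb^s$, we get

$$|\mathbb EZ-I(\phi)|\le Cb^{4s}+\Big|\int fd\,e_1\Big|+\Big|\int fd^2e_2\Big|+\Big|\int fd\,e_2^2\Big| .$$

Both $f$ and $d$ are bounded in $C^s$. The Hölder product estimate gives $\|d^2\|_{C^s}\le C\|d\|_\infty\|d\|_{C^s}\le Cb^s$. So (15) and (16) bound the bias by

$$C\big(b^{4s}+h^{2s}+b^sh'^{2s}\big)\le Ch^{2s},$$

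where we used $b^2\le h$. The root mean square error is therefore at most $Ch^{2s}\le C\Phi(N,M)$.

### B.5 Output and memory

Apply the appropriate estimator to $\phi_m(x)=e^{-2\pi im\cdot x}$ for each $m\in\mathbb Z^n$ with $|m|_\infty\le\log N$, and call the result $\hat I_m$. Set

$$\hat v(x,t)=\sum_{|m|_\infty\le\log N}\hat I_m\,e^{2\pi im\cdot x-4\pi^2|m|^2t}.$$

The output is $\hat u=-\log\hat v$, after clipping $\hat v$ to $[e^{-2},e^2]$. Wherever the clipping is inactive, $\hat u$ has zero PDE residual.

The true value of $G_t*e^{-g}$ lies in $[e^{-1},e]$. For $t\ge t_0$, the omitted modes contribute $O(1/N)$, and

$$\sum_m\|\phi_m\|_{C^{2r}}\,e^{-4\pi^2|m|^2t_0}<\infty .$$

So the bounds of Sections B.3 and B.4 carry over to $\mathbb E\|\hat u-u_g\|_\infty$.

In each epoch, the trainer handles at most $\lceil M/P\rceil$ of the $M$ anchors (of each round, in Section B.3). The batches are the same in every epoch. An active anchor needs $O(1)$ registers. These hold its running sums, the derivatives up to order $2r$ of its running product, and, in Section B.4, the anchor itself. The derivatives are updated by the product rule.

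When the batches of an anchor end, its contributions are added to $O(\log^nN)$ accumulators, one per mode, and its registers are reused. Section B.3 runs $O(\log N)$ levels in parallel. Section B.4 has a single level.

It remains to check that $O(\log N)$ bits per register suffice. By Poisson tail bounds, the following hold outside an event of probability $O(1/N)$.

- No sequence of batches runs past sample $N$.
- Each product with bandwidth $h$ has at most $C(\nu h^n+\log N)$ batch samples within distance $2h$ of its anchor.

Regard each factor of such a product as a Taylor polynomial of degree $2r$ in $(\cdot-\xi)/h$. The sum of the absolute values of the coefficients is a submultiplicative norm, and each nontrivial factor has norm at most $1+C/(\nu h^n)$. Since $\nu h^n\ge c$, every subproduct has norm at most $N^C$.

Hence all registers are at most $N^C$, and any rounding error, including one in a stored anchor, is amplified by at most $N^C$. Fixed-point arithmetic with $C'\log N$ bits therefore changes the output by $O(1/N)$. The exceptional event adds $O(1/N)$ to the expected error, because the output is bounded. This proves Lemma 4.9. ∎

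## Appendix C. Other Data and Other Equations

**Proof of Theorem 4.4.** For part 1, estimate $I(\phi_m)$ by $N^{-1}\sum_j\phi_m(x_j)e^{-y_j}$. This is unbiased and has variance $O(1/N)$. Form the output as in Section B.5.

For part 2, use $N^{-1}\sum_j\phi_m(x_j)y_j$ and output the Fourier sum itself.

For part 3, the Fourier series of $G_t*e^{-g}$ is holomorphic, with uniformly bounded gradient, on the set where $|\operatorname{Im}x|<1$ and $\operatorname{Re}t>t_0/2$. It is at least $e^{-1}$ at real points. So $u_g$ is holomorphic and uniformly bounded on a fixed complex neighbourhood of $\mathbb T^n\times[t_0,T]$. Its Fourier–Legendre series on that set, truncated at degree $C\log N$, is therefore uniformly accurate to $1/N$. Each of the $O(\log^{n+1}N)$ coefficients is the mean of a statistic bounded by $\log^CN$, and we estimate it by a running average.

In all three parts, $O(\log N)$ bits per average suffice. ∎

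**Proof of Theorem 4.5.** Lemma 4.8 does not involve the equation, so the main task is to check that the solutions are separated.

*Part 1.* After adding $tH(0)$ to $u$ and passing to a moving frame, we may assume that $H(0)=0$ and $\nabla H(0)=0$. Then $H(q)\ge c_2|q|^2$ for $|q|\le c_3$, with constants $c_2,c_3\in(0,1]$.

Since $s\ge1$, a small choice of $c_0$ gives $|\nabla g_\theta|\le c_3$. Comparison with spatial translates shows that this gradient bound persists in time. Consequently,

$$(\partial_t-\Delta)e^{-c_2u}=c_2e^{-c_2u}\big(H(\nabla u)-c_2|\nabla u|^2\big)\ge0 .$$

By the maximum principle and the proof of Lemma 4.6,

$$e^{-c_2u(\cdot,T)}\ge G_T*e^{-c_2g_\theta}\ge1+c\varepsilon^2 .$$

Constants are still solutions, so the lower-bound proofs in Section 4.1 apply unchanged.

*Part 2.* Let $\Omega_1=\{x:|x_1|\le1/4\}$, and let $\Omega_2$ be its complement. Up to null sets, each is a union of half the cells. Use labels $\pm L$ with conditional mean $g=Lg_\theta\mathbf 1_{\Omega_i}$. For both values of $i$ and every $\theta$, the noise floor is

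$$L^2\big(1-\tfrac12\varepsilon^2\|\psi\|_2^2\big).$$

Choose $L$ to make this equal to $\sigma^2$. Then $\sigma\le L\le1$ for large $N$.

These data can be simulated from those of Lemma 4.8: replace the labels outside $\Omega_i$ by fair signs from the seed, and multiply all labels by $L$. So the output laws for $i=1$ and $i=2$ are each within $1/4$ of the same law, and hence within $1/2$ of each other.

As in Lemma 4.6, and uniformly in $\theta$,

$$e^{-u_g(0,T)}=1+\tfrac12L^2\varepsilon^2\|\psi\|_2^2\int_{\Omega_i}G_T+o(\varepsilon^2).$$

The two integrals differ, because the periodic Gaussian is strictly decreasing on $[0,1/2]$. The two families of solutions are therefore separated by $c\varepsilon^2$ at $(0,T)$, which gives (7). Other points follow by translation.

Finally, the constants $g=\pm cN^{-1/2}$ have equal noise floors, which can be set to $\sigma^2$ in the same way. So the $N^{-1/2}$ bound holds as well. ∎
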